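\documentclass{article}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\title{Bounding the Memory of the Minimizer in Half-Blind Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\stma}{\mathbf{S_1}}
\newcommand{\stmi}{\mathbf{S_2}}
\newcommand{\atma}{\mathbf{A_1}}
\newcommand{\atmi}{\mathbf{A_2}}
\newcommand{\val}{\mathit{val}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\Qf}{\hQ_{\mathrm{first}}}
\newcommand{\Ql}{\hQ_{\mathrm{last}}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\upd}{upd}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\norm}{norm}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
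\newtheorem{lemma}{\bf Lemma}
\newtheorem{problem}{\bf Problem}
\begin{document}
\maketitle

\begin{abstract}
In a half-blind stochastic game a blind maximizer tries to stop the play in a final state, and a perfectly informed minimizer tries to prevent it. We ask how fast the memory of the minimizer must grow with time if she is to stay within $\epsilon$ of the value. The answer is $\Theta(\log\log t)$ bits in the worst case, when memory updates may be randomized. In every game with $n$ states she has an $\epsilon$-optimal strategy that, with probability at least $1-\epsilon$, uses only $(n\log t/\epsilon)^{O(n^4)}$ memory states in the first $t$ turns. Some games require $(\log t)^{\Omega(n)}$ states, even if she is given a clock. The upper bound comes from a streaming algorithm that approximates a product of $T$ stochastic matrices of fixed dimension, to a fixed additive error, in $O(\log\log T)$ bits, against an adversary who sees its memory. We also show that $\Omega(\log\log t)$ bits are needed in some leaktight games, which refutes a conjecture of Kelmendi and Gimbert, and that $\Omega(\log t)$ bits may be needed once the maximizer receives signals.
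\end{abstract}
\newpage
\tableofcontents
\newpage

\section{Introduction}

Stochastic games with partial observation model the control of systems whose state cannot be seen. In such games a good strategy may have to remember a great deal about the past, and this is true even for a player who sees everything. She knows the current state, but her best action also depends on what her opponent believes about it~\cite{AM95}. This belief is a probability distribution, and it can take more and more values as the play goes on.

We study this phenomenon in the half-blind games of Kelmendi and Gimbert~\cite{KG16}. The maximizer observes nothing and plays a finite word. The minimizer observes everything, and wants a single strategy that keeps the probability of ending in a final state low against every word. Kelmendi and Gimbert state that no finite amount of memory suffices for her in general, and they conjecture that finite memory does suffice in the class of leaktight games. We ask the quantitative question: how much must she remember after $t$ turns?

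The obvious strategy stores the current distribution on the states with precision about $1/t^2$, so that the rounding errors have a small sum. This takes $O(\log t)$ bits. Such precision looks necessary, because the maximizer can create events of probability $1/t$ and repeat them until they matter. It turns out that exponentially less space is enough.

\textbf{Our results.} In every half-blind game with $n$ states, the minimizer has an $\epsilon$-optimal strategy with randomized memory updates that, with probability at least $1-\epsilon$, uses $(n\log t/\epsilon)^{O(n^4)}$ memory states in the first $t$ turns (Theorem~\ref{theo:upper}). The bound does not depend on the transition probabilities or on the number of actions. Conversely, there are games in which $(\log t)^{\Omega(n)}$ states are needed, even with a clock (Theorem~\ref{theo:lower}). Thus the worst-case number of bits is of order $\log\log t$, and the leading factor is polynomial in $n$. These are bounds on space only, and we do not claim that the strategies can be computed.

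The main tool is a streaming algorithm for products of stochastic matrices (Theorem~\ref{theo:tracker}). It works by recursion on the dimension. The recursion is made possible by a structural fact, proved with relative entropy: a product of $n\times n$ matrices that merge states often enough can be factored through $n-1$ states, with a small \emph{relative} error in every entry.

The lower bound of $\Omega(\log\log t)$ bits persists in games with deterministic transitions. These are leaktight, so the conjecture of~\cite{KG16} is false (Theorem~\ref{theo:leaktight}). Blindness is essential for the upper bound, since a maximizer who receives signals can force $\Omega(\log t)$ bits (Theorem~\ref{theo:signals}).

\textbf{Comparison with previous work.} The infinite-memory statement of~\cite{KG16} gives no rate of growth. Moreover, its proof rests on a gadget in which one bit suffices if the memory may depend on the visited states (Section~\ref{sec:examples}). Our lower bound uses a different gadget and establishes that statement for all finite-memory strategies. Chatterjee and Doyen~\cite{CD14} bound the memory of a perfectly informed player in terms of the size of the game, for pure strategies and qualitative objectives.

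We measure space in the manner of Hansen, Ibsen-Jensen and Kouck\'y~\cite{HIK16}, who obtained $O(\log\log t)$ bits for absorbing games with mean payoff. Hansen, Ibsen-Jensen and Neyman~\cite{HIN25} obtained $O(\log t)$ states for all finite mean-payoff stochastic games. In those games both players see the state, so there is no belief to store. For half-blind games we know of no earlier bound below $O(\log t)$ bits.

Several ingredients are borrowed. Randomized rounding on a logarithmic scale is the idea of Morris's counter~\cite{Mor78}. Our adversaries are the white-box adversaries of Ajtai et al.~\cite{ABJ22}, who show that this counter withstands them. Lemma~\ref{lem:stable} is a version, for arbitrary stochastic matrices, of the bound for the coin problem due to Brody and Verbin~\cite{BV10} and sharpened by Steinberger~\cite{Ste13}, and we prove it by their method of random restrictions. The lower bound uses Bertoni's comparison of words through a squared difference~\cite{Ber75}, and Freivalds's amplification of a small bias~\cite{Fre81}, which also appears in~\cite{GO10,KG16}.

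\textbf{Outline of the paper.} Section~\ref{sec:prelim} defines the problem and states the two main theorems. The streaming algorithm is described in Section~\ref{sec:algo} and proved correct in Section~\ref{sec:correct}. Section~\ref{sec:strategies} turns it into a strategy, and Section~\ref{sec:lower} contains the lower bounds.

\section{Half-Blind Games and the Memory Problem}
\label{sec:prelim}

We write $\Delta(X)$ for the set of probability distributions on $X$, viewed as row vectors. The norm $\|\cdot\|$ of a row vector is its $\ell_1$ norm, and that of a matrix is the largest norm of a row. This norm is submultiplicative. A matrix, square or not, is \emph{stochastic} if its rows are distributions.

A half-blind game $(\stma,\stmi,\atma,\atmi,p,F)$ has finite sets of states $\stma,\stmi$, finite sets of actions $\atma,\atmi$, and final states $F\subseteq\stma$. We put $n=|\stma|$ and call the elements of $\atma$ \emph{letters}. A turn starts in a state $s\in\stma$. The maximizer plays a letter $a$, and a state $r\in\stmi$ is drawn from $p(s,a)$. The minimizer then plays $b\in\atmi$, and the next state of $\stma$ is drawn from $p(r,b)$.

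The maximizer chooses a word $w\in\atma^*$. A strategy $\tau$ of the minimizer maps the history of states and actions to a distribution on $\atmi$. We denote by $\PP^{w,\tau}_\mu(F)$ the probability of being in $F$ after $|w|$ turns when the initial state has law $\mu$, and we set
\[
 \val(\mu)=\inf_\tau\sup_{w}\PP_\mu^{w,\tau}(F).
\]
This is the value of the game in which the maximizer may mix over words, see~\cite[Section~7]{KG16}. A game comes with an initial state $s_0$, and we identify states with Dirac distributions. The strategy $\tau$ is \emph{$\epsilon$-optimal} if $\PP^{w,\tau}_{s_0}(F)\le\val(s_0)+\epsilon$ for every $w$.

\subsection{The Memory Problem}

A \emph{strategy with memory} has memory states numbered $1,2,\ldots$ and starts in state $1$. In each turn it draws its action and its next memory state from a joint distribution that depends on the current memory state and on the observed triple $(s,a,r)$. It has a \emph{clock} if this distribution may also depend on the number of the turn. As in~\cite{KG16}, $\val^f$ is defined like $\val$, with $\tau$ ranging over strategies with finitely many memory states and no clock.

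\begin{definition}
Let $f\ge1$ be non-decreasing. A strategy \emph{uses $f(t)$ states with probability $q$} if, against every word $w$, with probability at least $q$ its memory state after $t$ turns is at most $f(t)$ for all $t\le|w|$.
\end{definition}

Such a strategy can be \emph{truncated} at a horizon $T$ by redirecting all memory states above $f(T)$ to state $1$. The result has at most $f(T)$ states, and its payoff against any word of length at most $T$ changes by at most $1-q$.

\begin{problem}[Memory of the minimizer]
For which functions $f$ does the minimizer have $\epsilon$-optimal strategies that use $f(t)$ states with high probability?
\end{problem}

\begin{theorem}[Upper bound]\label{theo:upper}
There is an absolute constant $C$ such that, in every half-blind game and for every $\epsilon\in(0,\frac12]$, the minimizer has an $\epsilon$-optimal strategy without a clock that uses
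\[
 f(t)=\Big(\frac{n\ln(t+2)}{\epsilon}\Big)^{Cn^4}
\]
states with probability $1-\epsilon$.
\end{theorem}

\begin{theorem}[Lower bound]\label{theo:lower}
For every integer $d\ge1$ there is a half-blind game $G_d$ with $O(d)$ states, five letters and value $\frac12$, with the following property. For every $\epsilon\in(0,1)$ there is a constant $C_{d,\epsilon}$ such that, against any strategy with $M$ memory states and a clock, some word of length at most $\exp(C_{d,\epsilon}M^{4/d})$ ends in $F$ with probability at least $1-\epsilon$.
\end{theorem}

To compare the two statements, take a $\frac18$-optimal strategy in $G_d$ that uses $f(t)$ states with probability $\frac34$. Its truncation at $T$ concedes at most $\frac78$ to the words of length at most $T$. Theorem~\ref{theo:lower} with $\epsilon=\frac19$ then gives $f(T)=\Omega((\ln T)^{d/4})$.

\subsection{Controlling the Distribution}

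A letter $a$ and a \emph{rule} $\sigma:\stmi\to\Delta(\atmi)$ determine the stochastic matrix
\[
 P_{a,\sigma}(s,s')=\sum_{r,b}p(s,a)(r)\,\sigma(r)(b)\,p(r,b)(s').
\]
Let $\KK_a$ be the set of these matrices for a fixed letter $a$. It is compact. The upper bound uses only the following standard properties of the value.

\begin{lemma}\label{lem:value}
For all $\mu,\nu\in\Delta(\stma)$ and $a\in\atma$: (1) $\mu(F)\le\val(\mu)$; (2) $|\val(\mu)-\val(\nu)|\le\|\mu-\nu\|$; (3) there is $P\in\KK_a$ with $\val(\mu P)\le\val(\mu)$.
\end{lemma}
\begin{proof}
The empty word gives (1), and (2) holds because $\PP^{w,\tau}_\mu(F)$ is linear in $\mu$ with coefficients in $[0,1]$.

For (3), fix $\tau$ and let $\mu_u$ be the law of the state after the word $u$. For nonempty $u$, let $\sigma_u(r)$ be the law of the minimizer's last action given that her last state is $r$, chosen arbitrarily if $r$ has probability $0$. Then $\mu_{ua'}=\mu_uP_{a',\sigma_{ua'}}$ for all words $u$ and letters $a'$. Started from $\mu_a$, the strategy that applies $\sigma_{au}$ after reading $u$ therefore produces the laws $\mu_{au}$. Hence $\val(\mu P_{a,\sigma_a})\le\sup_w\PP^{w,\tau}_\mu(F)$. We conclude by taking the infimum over $\tau$ and using (2) and compactness.
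\end{proof}

\subsection{Two Examples}
\label{sec:examples}

The first example is the gadget of~\cite[Section~7]{KG16}. The play starts in $s_1$ or $s_2$ with equal probability. The letter $a$ moves $s_1$ to $s_2$ with probability $\frac12$ and otherwise changes nothing. On the letter $b$, the state $s_1$ goes to $\top$, while from $s_2$ the minimizer chooses between $\top$ and $\bot$. The maximizer then has to guess which of the two was reached.

To make them equally likely after $a^kb$, she must choose $\bot$ from $s_2$ with overall probability $1/(2-2^{-k})$. It is argued in~\cite{KG16} that no finite memory produces these numbers. That argument represents the memory update by one matrix per letter, so it does not cover strategies that look at the states. One such strategy is optimal with a single bit: choose $\bot$ exactly when the play started in $s_2$. A lower bound must therefore allow for a minimizer who reuses the random moves of the game.

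The second example shows the difficulty in the upper bound. Suppose that a word moves a state to a sink with probability $1/T$ and otherwise returns to it. The leaks of~\cite{KG16} produce this behaviour in a fixed game, with words of length $O(\log T)$. After $T$ repetitions the sink has probability about $1-1/e$. An estimate that is rounded after each repetition to the nearest multiple of $1/(\log T)^{c}$, for fixed $c$ and large $T$, never moves. Rounding at random corrects this example, but in general it leaves $T$ rounding errors to be controlled.

\section{The Tracking Algorithm}
\label{sec:algo}

The distribution of the state is obtained by multiplying stochastic matrices. The minimizer will choose these matrices by looking at her own estimate of their product. The estimate must therefore remain correct when the inputs depend on it.

\subsection{Trackers}

\begin{definition}[Tracker]
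A \emph{tracker} of dimension $n$ has a finite set of states with an initial state $m_0$. Each state $m$ has an output $\out(m)$, which is an $n\times n$ stochastic matrix, and $\out(m_0)=I$. On reading an $n\times n$ stochastic matrix $P$ in state $m$, the tracker draws its next state from a distribution $\upd(m,P)$, using fresh randomness.

An \emph{adversary} chooses each input $P_t$, possibly at random, knowing the whole past, including the states $m_0,\ldots,m_{t-1}$. The tracker is \emph{$(T,\epsilon)$-accurate} if against every adversary, with probability at least $1-\epsilon$,
\[
 \|\out(m_t)-P_1\cdots P_t\|\le\epsilon\quad\text{for all }t\le T.
\]
\end{definition}

\begin{theorem}\label{theo:tracker}
For all $n\ge1$, $T\ge3$ and $\epsilon\in(0,\frac12]$ there is a $(T,\epsilon)$-accurate tracker of dimension $n$ with $(n\ln T/\epsilon)^{O(n^4)}$ states.
\end{theorem}

In dimension $1$ a single state gives the exact product. The theorem follows by applying the next lemma $n-1$ times, with $\epsilon/n$ in place of $\epsilon$.

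\begin{lemma}\label{lem:step}
Let $n\ge2$, $T\ge3$ and $\epsilon\in(0,\frac12]$. If there is a $(T,\epsilon')$-accurate tracker of dimension $n-1$ with $M$ states, then there is a $(T,\epsilon'+\epsilon)$-accurate tracker of dimension $n$ with $M\cdot(n\ln T/\epsilon)^{O(n^3)}$ states.
\end{lemma}

We call the tracker of dimension $n-1$ the \emph{inner} tracker. Until the end of Section~\ref{sec:correct} we fix $n,T,\epsilon$ as in Lemma~\ref{lem:step}, together with the parameters
\begin{gather*}
 \eta=\frac{\epsilon}{8nT},\qquad \ell=2+\ln\frac n\eta,\qquad
 K=\Big\lceil5n^2\ln\frac1\eta\Big\rceil,\qquad
 \delta=\frac{\epsilon}{24(4K)^n},\\
 L=\frac{576n^2\ell}{\delta^2},\qquad
 k=\frac{4n^2\ell(L+2)}{\delta},\qquad
 \gamma=\frac1{(k+1)^2}.
\end{gather*}
Only $\eta$ is polynomially small in $T$. Each of $\ell,K,1/\delta,L,k,1/\gamma$ is at most $(n\ln T/\epsilon)^{O(n)}$.

\subsection{Rounding and Narrow Matrices}

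For nonnegative matrices we write $Q\approx_\theta Q'$ if $e^{-\theta}Q\le Q'\le e^{\theta}Q$ entrywise. We denote by $\norm(Q)$ the matrix obtained by dividing each row of $Q$ by its sum. For stochastic $P$, the matrix $P^\circ$ has entries $(1-n\eta)P(s,s')+\eta$. It is stochastic, its entries are at least $\eta$, and $\|P^\circ-P\|\le2n\eta$.

For a positive matrix $Y$, the random matrix $\round(Y)$ is obtained by moving the logarithm of each entry, independently, to one of the two adjacent points of $\gamma\ZZ$, in such a way that its expectation is preserved. An entry $y$ thus becomes $ye^{\xi}$, where
\begin{equation}\label{eq:xi}
 \EE\xi=0,\qquad|\xi|\le\gamma,\qquad\EE\xi^2\le\gamma\cdot\dist(\ln y,\gamma\ZZ).
\end{equation}
The last bound holds because $\EE\xi^2$ is the product of the distances to the two adjacent points.

\begin{definition}[Narrow matrix]
An $n\times n$ matrix is \emph{narrow} if it equals $AB$ for stochastic matrices $A$ and $B$ of sizes $n\times(n-1)$ and $(n-1)\times n$. A matrix $\hQ$ is \emph{almost narrow} if $\hQ\approx_{2\delta}AB$ for some such $A,B$. In that case we fix one such pair and denote it by $A(\hQ),B(\hQ)$.
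\end{definition}

A product of narrow matrices can be regrouped as
\begin{equation}\label{eq:regroup}
 (A_1B_1)\cdots(A_jB_j)=A_1\,(B_1A_2)\cdots(B_{j-1}A_j)\,B_j ,
\end{equation}
and the factors in the middle have dimension $n-1$.

\subsection{The Algorithm}

The algorithm cuts its input into \emph{blocks}. It keeps a rounded product $\hQ$ of the current block, and closes the block as soon as $\hQ$ is almost narrow. Closed blocks are passed to the inner tracker according to~\eqref{eq:regroup}.

\begin{algorithm}[ht]
\caption{\label{algo}One update of the tracker of dimension $n$.}
\KwData{An input matrix $P$. The memory holds $\hQ$ (initially $I$), $\Qf$ and $\Ql$ (initially undefined), and a state of the inner tracker.}
$\hQ\gets\round(\hQ P^\circ)$\;
\uIf{some entry of $\hQ$ is outside $[\eta/e,e]$}{move to an absorbing failure state\;}
\ElseIf{$\hQ$ is almost narrow}{
 \eIf{$\Qf$ is undefined}{$\Qf\gets\hQ$\;}{give $B(\Ql)A(\hQ)$ to the inner tracker\;}
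 $\Ql\gets\hQ$\;
 $\hQ\gets I$\;}
\end{algorithm}

The output is $I$ in the failure state, and $\norm(\hQ)$ while no block has been closed. Otherwise it is
\begin{equation}\label{eq:output}
 A(\Qf)\cdot O'\cdot B(\Ql)\cdot\norm(\hQ),
\end{equation}
where $O'$ is the output of the inner tracker. A rounded entry in $[\eta/e,e]$ takes at most $g=\ell/\gamma+1$ values. There are thus at most $1+M(g^{n^2}+1)^3$ states, as required in Lemma~\ref{lem:step}.

\section{Correctness of the Tracking Algorithm}
\label{sec:correct}

A block may be very long, so we measure its progress by how much it merges states.

\begin{definition}[Overlap]
The \emph{overlap} of a stochastic matrix $P$ is
\[
 \lambda(P)=\max_{x_1\ne x_2,\ x'}\min\{P(x_1,x'),P(x_2,x')\}\in[0,1].
\]
\end{definition}

The proof uses three lemmas. The first says that a block with total overlap $L$ is close to a narrow matrix. The second says that rounding remains accurate for that long. The third says that small relative errors in the blocks have little effect on their product.

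\begin{lemma}[Narrowing]\label{lem:narrow}
Let $P_1,\ldots,P_t$ be $n\times n$ stochastic matrices with entries at least $\eta$ and $\sum_j\lambda(P_j)\ge L$. Then $P_1\cdots P_t\approx_\delta N$ for some narrow matrix $N$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Let an adversary choose $n\times n$ stochastic matrices $P_1,P_2,\ldots$ with entries at least $\eta$, and let $\hQ_0=I$ and $\hQ_t=\round(\hQ_{t-1}P_t)$. With probability at least $1-\epsilon/T$, we have $\hQ_t\approx_\delta P_1\cdots P_t$ for every $t$ such that $\sum_{j\le t}\lambda(P_j)\le L+1$.
\end{lemma}

We call $P'$ a \emph{$\theta$-perturbation} of $P$ if both are stochastic and $|P'-P|\le\theta P$ entrywise.

\begin{lemma}[Stability]\label{lem:stable}
Let $t\le T$, and for $j\le t$ let $P'_j$ be a $\theta$-perturbation of the $n\times n$ matrix $P_j$. Then
\[
 \|P_1\cdots P_t-P'_1\cdots P'_t\|\le(4K)^n\theta+\epsilon/4.
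\]
\end{lemma}

We first deduce Lemma~\ref{lem:step}, and then prove the three lemmas in turn.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
At most $T$ blocks receive one of the first $T$ inputs. Apply Lemma~\ref{lem:round} to each, conditionally on the past at its start. The inputs of the inner tracker are chosen without knowledge of its future random draws, so they come from an adversary. Hence, with probability at least $1-\epsilon-\epsilon'$, the conclusion of Lemma~\ref{lem:round} holds in all these blocks and the inner tracker always has error at most $\epsilon'$. Assume that this is the case.

If the total overlap of a block reaches $L$, then at that step it is at most $L+1$. By Lemmas~\ref{lem:narrow} and~\ref{lem:round}, $\hQ$ is then almost narrow and the block is closed. So at all times $\hQ\approx_\delta Q$, where $Q$ is the exact product of the matrices $P^\circ$ of the block. For a nonempty block the entries of $Q$ lie in $[\eta,1]$, so the failure state is not reached.

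For a closed block we get $A(\hQ)B(\hQ)\approx_{3\delta}Q$, and for the current block $\norm(\hQ)\approx_{2\delta}Q$. In both cases the matrix on the left is a $6\delta$-perturbation of $Q$. By~\eqref{eq:regroup} and~\eqref{eq:output}, the output after $t\le T$ inputs is within $\epsilon'$ of the product of these perturbations. By Lemma~\ref{lem:stable}, that product is within $6\delta(4K)^n+\epsilon/4=\epsilon/2$ of $P_1^\circ\cdots P_t^\circ$. The latter is within $2n\eta T=\epsilon/4$ of $P_1\cdots P_t$.
\end{proof}

\subsection{Narrowing}

We condition the Markov chain on its two endpoints. This costs at most $\ell$ in relative entropy, so at some step with overlap the conditioning hardly affects the transitions, whether time runs forwards or backwards. Two states that overlap at that step then have nearly proportional probabilities, with a ratio that does not depend on the endpoints. One of them can stand in for the other.

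\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
Put $Q=P_1\cdots P_t$ and $\lambda_j=\lambda(P_j)>0$. Let $\mathbf P$ be the law of the chain $X_0,\ldots,X_t$ with uniform $X_0$ and transitions $P_j$. Its reversed transitions are $\bar P_j(x',x)=\mathbf P(X_{j-1}=x\mid X_j=x')>0$.

For a pair of states $z=(s,s')$, let $\mathbf P^z$ be $\mathbf P$ conditioned on $(X_0,X_t)=z$. It is again the law of a Markov chain, and since $Q(s,s')\ge\eta$,
\[
 \KL(\mathbf P^z\,\|\,\mathbf P)=\ln\frac{n}{Q(s,s')}\le\ell .
\]
Under $\mathbf P^z$, let $\pi^z_j$ be the law of $X_j$ and $J^z_j$ the law of $(X_{j-1},X_j)$. Define two more distributions on pairs by
\[
 F^z_j(x,x')=\pi^z_{j-1}(x)P_j(x,x'),\qquad
 \bar F^z_j(x,x')=\pi^z_j(x')\bar P_j(x',x).
\]
The chain rule for relative entropy, applied in both directions of time, gives
\[
 \sum_j\KL(J^z_j\,\|\,F^z_j)\le\ell,\qquad
 \sum_j\KL(J^z_j\,\|\,\bar F^z_j)\le\ell.
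\]
Sum these inequalities over the $n^2$ pairs $z$. Since $\sum_j\lambda_j\ge L$, there is one index $j$ such that, for all $z$,
\[
 \KL(J^z_j\,\|\,F^z_j)+\KL(J^z_j\,\|\,\bar F^z_j)\le\frac{2n^2\ell}{L}\lambda_j .
\]
Any two distributions satisfy $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\KL(p\,\|\,q)$. Together with $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$, this shows that for all $z,x,x'$,
\begin{equation}\label{eq:hell}
 \Big|\sqrt{F^z_j(x,x')}-\sqrt{\bar F^z_j(x,x')}\Big|
 \le2n\sqrt{\frac{\ell\lambda_j}{L}}=\frac{\delta}{12}\sqrt{\lambda_j}.
\end{equation}

Choose $x_1\ne x_2$ and $x'$ with $P_j(x_i,x')\ge\lambda_j$ for $i=1,2$. Put $c_i=\bar P_j(x',x_i)/P_j(x_i,x')$, and number the two states so that $\kappa=c_2/c_1\le1$. These choices do not depend on $z$. Dividing~\eqref{eq:hell} by $\sqrt{P_j(x_i,x')}$ yields
\[
 \Big|\sqrt{\pi^z_{j-1}(x_i)}-\sqrt{c_i\,\pi^z_j(x')}\Big|\le\frac\delta{12}\qquad(i=1,2).
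\]
Hence $\sqrt{\pi^z_{j-1}(x_2)}$ and $\sqrt{\kappa\,\pi^z_{j-1}(x_1)}$ differ by at most $\delta/6$. Both are at most $1$, so
\begin{equation}\label{eq:prop}
 |\pi^z_{j-1}(x_2)-\kappa\,\pi^z_{j-1}(x_1)|\le\delta/3\quad\text{for all }z.
\end{equation}

Let $U=P_1\cdots P_{j-1}$ and $W=P_j\cdots P_t$, so that $U(s,x)W(x,s')=Q(s,s')\,\pi^{(s,s')}_{j-1}(x)$. Let $D$ be the diagonal matrix with entry $1+\kappa$ at $x_1$, entry $0$ at $x_2$, and $1$ elsewhere. Then~\eqref{eq:prop} says that $|UDW-Q|\le\frac\delta3Q$. In particular the row sums of $UDW$, which are those of $UD$, lie within $\delta/3$ of $1$.

The matrix $N=\norm(UD)\,W$ is narrow, because column $x_2$ of $UD$ is zero and can be deleted together with row $x_2$ of $W$. Finally $N\approx_\delta Q$, since $\frac{1+\delta/3}{1-\delta/3}\le e^\delta$.
\end{proof}

\subsection{Rounding}

A matrix with small overlap is close to a permutation matrix.

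\begin{lemma}\label{lem:perm}
Let $P$ be a stochastic matrix of dimension $h\ge2$ with $\lambda(P)<\frac1{2h}$. There is a permutation $\pi$ such that $\lambda(P)=\max\{P(x,x')\mid x'\ne\pi(x)\}$.
\end{lemma}
\begin{proof}
Each row $x$ has an entry $P(x,\pi(x))\ge1/h>\lambda(P)$. No column contains two entries larger than $\lambda(P)$. So $\pi$ is a permutation, and it selects the largest entry of each column. The largest remaining entry is $\lambda(P)$.
\end{proof}

A permutation maps rounded entries to rounded entries. By~\eqref{eq:xi}, a step with small overlap therefore creates variance only to the extent that it changes the logarithms of the entries. Decreases of these logarithms are bounded by the overlap, and increases cannot go on for long without decreases. The proof expresses this with a supermartingale.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $Q_t=P_1\cdots P_t$, $\Lambda_t=\sum_{j\le t}\lambda(P_j)$ and $c=4n^2\ell$. Let $t^*$ be the first time at which $\hQ_t\approx_\delta Q_t$ fails. Since $\gamma\le\delta$, we have $t^*\ge2$. Multiplication by $P_t$ preserves $\approx_\delta$, and $\delta+\gamma\le1$. So for $1\le t\le t^*$ all entries of $\hQ_{t-1}P_t$ and of $\hQ_t$ lie in $[\eta/e,e]$.

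Fix a row index, and let $q_t$ and $r_t$ be the corresponding rows of $\hQ_t$ and $Q_t$. Fix also $\alpha\in\{k,-k\}$. Define
\[
 H(q)=\sum_x\ln q(x),\qquad
 \Phi(q,r)=\sum_xr(x)\Big(\frac{q(x)}{r(x)}\Big)^{\alpha},\qquad
 Z_t=\Phi(q_t,r_t)\,e^{-H(q_t)-c\Lambda_t}.
\]
On vectors with entries in $[\eta/e,e]$, the function $H$ varies by at most $n\ell$. We show that $(Z_t)_{t\ge1}$, stopped at $t^*$, is a supermartingale. Let $2\le t\le t^*$, condition on the past and on $P_t$, and put $y=q_{t-1}P_t$ and $\lambda=\lambda(P_t)$.

\begin{itemize}
\item \textbf{Multiplication.} The ratio $y(x')/r_t(x')$ is the average of the ratios $q_{t-1}(x)/r_{t-1}(x)$ with weights $r_{t-1}(x)P_t(x,x')/r_t(x')$. Since $u\mapsto u^\alpha$ is convex,
\begin{equation}\label{eq:jensen}
 \Phi(y,r_t)\le\Phi(q_{t-1},r_{t-1}).
\end{equation}

\item \textbf{Distance to the grid.} Let $S=\sum_x\dist(\ln y(x),\gamma\ZZ)$. We claim that
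\begin{equation}\label{eq:grid}
 S\le H(y)-H(q_{t-1})+c\lambda.
\end{equation}
If $\lambda\ge\frac1{2n}$, the right side is at least $-n\ell+2n\ell\ge n\gamma\ge S$. Otherwise take $\pi$ from Lemma~\ref{lem:perm}. Then $P_t(x,\pi(x))\ge1-n\lambda\ge e^{-2n\lambda}$, so the numbers $d_x=\ln y(\pi(x))-\ln q_{t-1}(x)$ are at least $-2n\lambda$. As $\ln q_{t-1}(x)\in\gamma\ZZ$,
\[
 S\le\sum_x|d_x|\le\sum_x(d_x+4n\lambda)=H(y)-H(q_{t-1})+4n^2\lambda .
\]

\item \textbf{Rounding.} Write $q_t(x)=y(x)e^{\xi_x}$. When $y$ is replaced by $q_t$, the term of index $x$ in $\Phi(y,r_t)e^{-H(y)}$ is multiplied by $\exp(\alpha\xi_x-\sum_{x'}\xi_{x'})$. The variables in this exponent are independent, and their coefficients are at most $k+1\le1/\gamma$ in absolute value. We have $e^u\le1+u+u^2$ for $|u|\le1$. By~\eqref{eq:xi}, the multiplier thus has expectation at most $\exp((k+1)^2\gamma S)=e^S$.
\end{itemize}
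With~\eqref{eq:jensen} and~\eqref{eq:grid}, the conditional expectation of $Z_t$ is at most
\[
 \Phi(y,r_t)\,e^{S-H(y)-c\Lambda_t}\le Z_{t-1}.
\]

Suppose now that $t^*$ is finite and $\Lambda_{t^*}\le L+1$. For some row and some $\alpha$ we have $\Phi(q_{t^*},r_{t^*})\ge\eta e^{k\delta}\ge e^{c(L+2)-\ell}$, while $\Phi(q_1,r_1)\le e^{k\gamma}\le e$. Therefore
\[
 \ln\frac{Z_{t^*}}{Z_1}\ge c(L+2)-\ell-1-n\ell-c(L+1)\ge\ell .
\]
By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-\ell}$ for each of the $2n$ choices of the row and of $\alpha$. The total is at most $2ne^{-\ell}\le\eta\le\epsilon/T$.
\end{proof}

\subsection{Stability}

Following~\cite{BV10,Ste13}, we replace some of the matrices by random deterministic maps, the same in both products. Non-injective maps then appear often and reduce the dimension.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
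For $h\le n$, let $E_h(\theta)$ be the supremum of the distance in the statement over sequences of at most $T$ matrices of dimension $h$. Clearly $E_1=0$. We prove that for $2\le h\le n$,
\begin{equation}\label{eq:rec}
 E_h(\theta)\le8K\theta+E_{h-1}(4K\theta)+\frac{\epsilon}{4n}.
\end{equation}
This gives $E_n(\theta)\le2\theta\sum_{i=1}^{n-1}(4K)^i+\epsilon/4\le(4K)^n\theta+\epsilon/4$. Since $E_h\le2$, we may assume that $2K\theta\le1$.

Let $P'$ be a $\theta$-perturbation of $P$ in dimension $h$, and put $\rho=\min\{1,2h\lambda(P)\}$. If $\rho=0$, then $P=P'$ is a permutation matrix $\Pi$. Otherwise we can write
\[
 P=(1-\rho)\Pi+\rho R,\qquad P'=(1-\rho)\Pi+\rho R',
\]
where $\Pi$ is a permutation matrix, $R'$ is a $\theta$-perturbation of $R$, and $\lambda(R)\ge\frac1{2h}$. This is immediate for $\rho=1$. For $0<\rho<1$, take $\Pi$ from Lemma~\ref{lem:perm} and let the equations define $R$ and $R'$. Outside the support of $\Pi$, the largest entry of $R$ is $\frac1{2h}$ and $|R'-R|\le\theta R$. Rows sum to $1$, so on the support of $\Pi$ we have $R\ge\frac12$ and $|R'-R|\le\theta/2$. This proves the assertion.

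Define a random pair of matrices as follows.
\begin{itemize}
\item With probability $1-\rho$ it is $(\Pi,\Pi)$.
\item With probability $\rho/2$ it is $(D,D)$, where $D$ is the matrix of a random map that sends each $x$, independently, to a state drawn from row $x$ of $R$. We call the pair a \emph{collision} if this map is not injective.
\item With probability $\rho/2$ it is $(R,2R'-R)$, and we call it \emph{live}. Its second matrix is a $2\theta$-perturbation of the first.
\end{itemize}
The expectation of the pair is $(P,P')$. A collision has probability at least $\frac\rho2\lambda(R)^2$, which is at least $\frac1{4n^2}$ times the probability of a live pair.

Draw such a pair $(G_j,G'_j)$ independently for each $(P_j,P_j')$. By convexity of the norm, it suffices to bound $\EE\|G_1\cdots G_t-G'_1\cdots G'_t\|$. By a union bound over the starting position, the probability that $K$ live pairs occur with no collision between them is at most
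\[
 T\Big(1-\frac1{4n^2+1}\Big)^K\le Te^{-K/(5n^2)}\le T\eta=\frac\epsilon{8n}.
\]
This event contributes at most $\frac{\epsilon}{4n}$ to the expectation.

Suppose that it does not occur. The matrix of a collision has a zero column, so it factors through $h-1$ states. Cut both products in the middle of each such factorization. Each piece contains fewer than $K$ live pairs, and $(1+2\theta)^K\le1+4K\theta$ and $(1-2\theta)^K\ge1-4K\theta$. So each piece of the second product is a $4K\theta$-perturbation of the corresponding piece of the first. The first and last pieces, or the only piece, contribute at most $8K\theta$ to the distance. The others are square matrices of dimension $h-1$, and together they contribute at most $E_{h-1}(4K\theta)$. This proves~\eqref{eq:rec}.
\end{proof}

\section{From Trackers to Strategies}
\label{sec:strategies}

This section proves Theorem~\ref{theo:upper}. Applying Lemma~\ref{lem:value}(3) to the current estimate is not enough, since the estimation error could then be lost again at every turn. Instead the minimizer solves an auxiliary game whose positions are the states of the tracker.

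Fix a tracker, a number $\rho\in(0,1)$, and a matrix $P(m,a)\in\KK_a$ for each tracker state $m$ and letter $a$. An \emph{epoch} on a word $w$ starts in $m_0$. On each letter $a$, read in state $m$, the matrix $P(m,a)$ is given to the tracker, and then the epoch ends with probability $\rho$. It also ends when $w$ is exhausted. Let $O$ be the final output, and $Q$ the product of the matrices given to the tracker.

\begin{lemma}\label{lem:epoch}
Suppose that the tracker is $(T,\epsilon)$-accurate and that $(1-\rho)^T\le\epsilon$. For every $\nu\in\Delta(\stma)$, the matrices $P(m,a)$ can be chosen so that for every word $w$,
\[
 \EE\|O-Q\|\le5\epsilon\qquad\text{and}\qquad\EE\,\val(\nu O)\le\val(\nu)+6\epsilon.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
For $j\ge1$ let
\[
 \epsilon_j=\frac{\epsilon}{13\cdot2^j},\qquad\rho_j=\epsilon_j2^{-2^j},\qquad T_j=\big\lceil\rho_j^{-1}\ln(1/\epsilon_j)\big\rceil.
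\]
Theorem~\ref{theo:tracker} gives a $(T_j,\epsilon_j)$-accurate tracker with $(n2^j/\epsilon)^{O(n^4)}$ states. Let $\mathcal D_j$ be an $\epsilon_j$-dense subset of $\Delta(\stma)$ of size $(n/\epsilon_j)^{O(n)}$, and let $\mathcal D_0=\{s_0\}$.

The strategy runs epochs $1,2,\ldots$ in succession. In epoch $j$ it stores $j$, a distribution $\nu_{j-1}\in\mathcal D_{j-1}$, and a state $m$ of the $j$-th tracker. It uses the matrices that Lemma~\ref{lem:epoch} provides for $\nu_{j-1}$ and $\rho_j$, and on the letter $a$ it plays a rule $\sigma$ with $P_{a,\sigma}=P(m,a)$. When the epoch ends with output $O_j$, it takes for $\nu_j$ a point of $\mathcal D_j$ nearest to $\nu_{j-1}O_j$.

\textbf{Optimality.} Fix a word $w$. For the analysis, we let the epochs that follow the end of $w$ run on the empty word. Let $Q_j$ be the exact product of epoch $j$, and let $\mu_j=\nu_0Q_1\cdots Q_j$. Conditionally on the earlier epochs, epoch $j$ runs on a fixed suffix of $w$. Lemmas~\ref{lem:epoch} and~\ref{lem:value}(2) give
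\[
 \EE\|\mu_j-\nu_j\|\le\EE\|\mu_{j-1}-\nu_{j-1}\|+6\epsilon_j,\qquad
 \EE\,\val(\nu_j)\le\EE\,\val(\nu_{j-1})+7\epsilon_j .
\]
After $j=|w|$ epochs the whole word has been read. The memory updates depend only on the letters and on their own random draws. So, given the sequence of memory states, the last state of the game has law $\mu_j$. By Lemma~\ref{lem:value},
\[
 \PP^{w,\tau}_{s_0}(F)=\EE\,\mu_j(F)\le\EE\,\val(\nu_j)+\EE\|\mu_j-\nu_j\|
 \le\val(s_0)+13\sum_{i\ge1}\epsilon_i=\val(s_0)+\epsilon.
\]

\textbf{Space.} Number the memory states epoch by epoch. The first $j$ epochs have $(n2^j/\epsilon)^{O(n^4)}$ states in total. The strategy leaves epoch $j$ within $2^{2^j}$ turns of entering it with probability at most $\epsilon_j$. With probability at least $1-\epsilon$ this happens for no $j$. In that case the epoch $j$ reached after $t$ turns satisfies $j=1$ or $2^{2^{j-1}}<t$. Hence $2^j\le2\log_2(t+2)$, which gives the stated bound.
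\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Consider any adversary, run until the epoch ends at random or until it chooses to stop. Outside an event of probability $2\epsilon$, there are at most $T$ inputs and the final error is at most $\epsilon$. The error never exceeds $2$, so
\begin{equation}\label{eq:err}
 \EE\|O-Q\|\le5\epsilon.
\end{equation}
In particular the first inequality holds for every choice of the matrices.

Put $g(m)=\val(\nu\out(m))$. Let $U$ be the solution of
\begin{align*}
 U(m)&=\max\Big\{g(m),\ \max_{a}\inf_{P\in\KK_a}W(m,P)\Big\},\\
 W(m,P)&=\EE_{m'\sim\upd(m,P)}\big[\rho\,g(m')+(1-\rho)U(m')\big].
\end{align*}
It exists because the right side is a contraction in $U$. Choose $P(m,a)\in\KK_a$ with $W(m,P(m,a))\le U(m)+\rho\epsilon$.

By induction on $|w|$, an epoch started in any state $m$ ends with expected $g$ at most $U(m)+\epsilon$. For the empty word this follows from $g\le U$. For a word starting with $a$, the expectation is at most $W(m,P(m,a))+(1-\rho)\epsilon\le U(m)+\epsilon$.

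It remains to show that $U(m_0)\le\val(\nu)+5\epsilon$. Consider the following adversary, which remembers the exact product $Q$ of the inputs so far. In state $m$ it stops if $U(m)=g(m)$. Otherwise it takes a letter $a$ attaining the maximum, and inputs a matrix $P\in\KK_a$ with $\val(\nu QP)\le\val(\nu Q)$, which exists by Lemma~\ref{lem:value}(3). In this second case $U(m)\le W(m,P)$. Iterating these relations, with a remainder of at most $(1-\rho)^t$ after $t$ steps, gives $U(m_0)\le\EE\,\val(\nu O)$ for this adversary. By construction $\val(\nu Q)\le\val(\nu)$ at all times. Lemma~\ref{lem:value}(2) and~\eqref{eq:err} complete the proof.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In the game $G_d$ the maximizer writes a word and then repeats it, and the minimizer must predict each digit of the repetition. He earns a small reward if she errs. He pays a penalty at least as large if the repetition is unfaithful. A minimizer with perfect memory thus concedes nothing, while one with bounded memory concedes a small bias, which the game amplifies.

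\subsection{The Prediction Game}

The letters are the digits $1,2$ and the symbols $\#$, $\$$ and $!$. A \emph{round} is a word $u\#v\$$ with $u,v\in\{1,2\}^*$. A \emph{trial} is a nonempty sequence of rounds followed by~$!$. There are two absorbing outcomes, \emph{win}, which is final, and \emph{lose}. If the word ceases to be a prefix of a sequence of trials, a play that is not yet absorbed moves to \emph{lose}.

Each round produces a score $Z\in\{-1,0,1\}$ and then a \emph{sign}, which is $+1$ with probability $(1+Z)/2$ and $-1$ otherwise. At the end of a trial the play moves to \emph{win} if all its signs were $+1$, and to \emph{lose} if all were $-1$. Otherwise it goes on to the next trial.

For a word of digits let $\langle u\rangle=\sum_ju_j4^{-j}$. Three states suffice to produce a random bit of mean $\langle u\rangle$ while reading $u$. As long as the bit is undecided, the digit $c$ sets it to $1$ with probability $c/4$, leaves it undecided with probability $1/4$, and otherwise sets it to $0$. A bit that is undecided at the end counts as $0$.

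At the start of each round a fair coin selects one of two modes.
\begin{itemize}
\item \textbf{Comparison.} A counter modulo $d$ starts at a uniformly random value and is incremented by each digit. Let $u'$ and $v'$ consist of the digits of $u$ and $v$ that are read while the counter is $0$. The game draws independent bits $X,X'$ of mean $\langle u'\rangle$ and $Y,Y'$ of mean $\langle v'\rangle$. The score is $Z=-(X-Y)(X'-Y')$. Given the initial value of the counter, its mean is $-(\langle u'\rangle-\langle v'\rangle)^2$.

\item \textbf{Prediction.} After $\#$ and after each digit of $v$, the minimizer announces a digit. She \emph{errs} if some digit of $v$ differs from the announcement just before it. The game also runs a lottery, which tosses a coin of success probability $16^{-2}/d$ at $\#$, and one of success probability $1/16$ at positions $1,d+1,2d+1,\ldots$ of $v$. The lottery succeeds if all these coins do, which has probability $16^{-\lceil|v|/d\rceil-2}/d$. The score is $1$ if $d$ divides $|u|$, she errs, and the lottery succeeds. Otherwise it is $0$.
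\end{itemize}
Her actions have no other effect. All random draws are made on the maximizer's transitions. A state consists of one counter modulo $d$ and a bounded amount of further data, so there are $O(d)$ states.

\begin{lemma}\label{lem:honest}
Let $\tau^*$ be the strategy that announces the successive digits of $u$, and announces $1$ once they are exhausted. Under $\tau^*$, the sign of every round $u\#v\$$ has mean at most $0$.
\end{lemma}

\begin{lemma}\label{lem:bias}
Let the minimizer have $M$ memory states and a clock. Let $k$ be the least integer with $2^{dk}\ge2M$, and let $\beta=16^{-k-2}/(4d)$. If the maximizer plays $u\#u\$$ with a fresh uniform $u\in\{1,2\}^{dk}$, then, conditionally on everything before the round, the sign has mean at least $\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Against $\tau^*$ and a fixed word, the signs of different rounds are independent. By Lemma~\ref{lem:honest}, a trial of $r$ rounds leads to \emph{win} with probability at most $2^{-r}$, and to \emph{lose} with probability at least $2^{-r}$. So the value is at most $\frac12$. The word $\#\$!$ wins with probability $\frac12$ against every strategy, so the value is $\frac12$.

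Now fix a strategy with $M$ states and a clock, and take $k,\beta$ from Lemma~\ref{lem:bias}. Put $h=\lceil\ln(2/\epsilon)\rceil$ and $r=\lceil h/\beta\rceil$. The maximizer plays $h2^r$ trials, each made of $r$ random rounds as in that lemma. Given any past that is not absorbed, a trial wins with probability at least $2^{-r}$, and loses with probability at most $2^{-r}(1-\beta)^r\le2^{-r}e^{-h}$. Summing over the trials, the probability of \emph{lose} is at most $e^{-h}$ times that of \emph{win}. The probability that the play is never absorbed is at most $(1-2^{-r})^{h2^r}\le e^{-h}$.

The random word thus wins with probability at least $1-\epsilon$, and so does some fixed word of the same length. This length is $h2^r(r(2dk+2)+1)$. Since $16^k\le16(2M)^{4/d}$, it is at most $\exp(C_{d,\epsilon}M^{4/d})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:honest}]
The sign has mean $\EE Z$. The comparison mode never has positive mean. The prediction mode has score $0$ if $u=v$ or if $d$ does not divide $|u|$.

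In the remaining case, put $k=\lceil|v|/d\rceil$. The counter selects the same residue class of positions in $u$ and in $v$, so $u'\ne v'$ for at least one of its $d$ initial values. Pad these two words with zeros. As $|v'|\le k$, they first differ at a position $j\le k+1$, and
\[
 |\langle u'\rangle-\langle v'\rangle|\ge4^{-j}-2\sum_{i>j}4^{-i}=\frac{4^{-j}}3\ge4^{-k-2}.
\]
Hence the comparison mode has mean at most $-16^{-k-2}/d$. The prediction mode has mean at most $16^{-k-2}/d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
In the comparison mode $u'=v'$, so the mean is $0$. Condition now on the prediction mode and on the success of the lottery. This event has probability $2\beta$, and it is independent of $u$ and of the minimizer's random seeds.

Fix the seeds that she uses from the letter $\#$ onwards. They are independent of $u$. The state of the game just before $\#$ does not depend on $u$ either. Her announcements are then determined by her memory state at that moment and by the digits read since. For each memory state, exactly one word of length $dk$ is predicted without error. So she errs unless $u$ belongs to a fixed set of at most $M$ words, which has probability at most $M2^{-dk}\le\frac12$. Thus $\EE Z\ge\beta$.
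\end{proof}

\subsection{Leaktight Games}

We recall from~\cite{KG16} what we need about leaks. The extended Markov monoid consists of pairs of Boolean matrices. It is generated by the unit and the pairs $(B,B)$, where $B$ is the support of $P_{a,\sigma}$ for a deterministic rule $\sigma$. The operations are the product and the iteration $(U,\widetilde U)\mapsto(U^\#,\widetilde U)$ of idempotents, where $U^\#$ keeps the edges of $U$ that end in a $U$-recurrent state. A leak is a particular kind of element with $U\ne\widetilde U$, and a game in which no leak arises is leaktight. It is conjectured in~\cite[Section~7]{KG16} that $\val=\val^f$ in leaktight games.

\begin{theorem}\label{theo:leaktight}
For every $d$ there is a leaktight game with deterministic transitions that has all the properties in Theorem~\ref{theo:lower}, except for the bound on the number of states. In particular it satisfies $\val(s_0)=\frac12$ and $\val^f(s_0)=1$.
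\end{theorem}
\begin{proof}
In a deterministic game the generators are matrices of functions, and so are their products. An idempotent function fixes its image, so $U^\#=U$. Every element of the monoid thus has $U=\widetilde U$, and the game is leaktight.

It remains to remove chance from $G_d$. We let the players toss the coins jointly, in the spirit of~\cite{AM95,CDGH15}. Increasing $d$ if necessary, assume that it is a power of two. Then all probabilities in $G_d$ are multiples of $2^{-c}$ for some $c$. Replace each turn by $c+2$ turns. In the first, the letter is ignored and the minimizer stores a bit in the state. In each of the next $c$, the letter is read as a bit through a fixed surjection $\atma\to\{0,1\}$, its sum modulo $2$ with the stored bit is recorded, and she stores a new bit. The last turn is the original one, with the $c$ recorded bits in place of the random draw. A state is final if its $G_d$ component is.

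If either player chooses uniform independent bits, each recorded bit is uniform and independent of the earlier play. So uniform bits together with $\tau^*$ hold every word to $\frac12$. Conversely, against uniform bits of the maximizer, any strategy with memory induces one in $G_d$ with the same memory states and the same payoffs. The induced strategy draws its action and next memory state from their law at the end of the $c+2$ turns, conditioned on the simulated transition. Averaging over the maximizer's bits shows that the value is at least $\frac12$, and that the bound of Theorem~\ref{theo:lower} holds with lengths multiplied by $c+2$.
\end{proof}

\subsection{A Maximizer with Signals}

The blind maximizer of $G_d$ spends time exponential in $1/\beta$ to exploit a bias $\beta$. If he receives signals, he can keep statistics himself.

Let $G'_d$ be the following game. It has the same rounds as $G_d$, but no trials. A uniform $\omega\in\{-1,+1\}$ is drawn at the start and hidden from the maximizer. At the end of each round the minimizer may change the sign from $-1$ to $+1$, and the maximizer is then told the product of $\omega$ and the sign. Between rounds he may guess $\omega$, once, and he wins if the guess is right. This game has $O(d)$ states.

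\begin{theorem}\label{theo:signals}
In $G'_d$ the minimizer can hold the maximizer to $\frac12$. For fixed $d$ and $\epsilon\in(0,1)$, if she has $M$ memory states and a clock, he can win with probability at least $1-\epsilon$ within $O(M^{9/d})$ turns.
\end{theorem}
\begin{proof}
Under $\tau^*$ the sign is $+1$ with a probability $q\le\frac12$ that depends only on the word of the round. Let her change a sign $-1$ with probability $(\frac12-q)/(1-q)$. Each signal is then uniform and independent of $\omega$ and of the earlier signals, so he wins with probability at most $\frac12$.

Against $M$ states he plays $r=\lceil2\beta^{-2}\ln(1/\epsilon)\rceil$ random rounds as in Lemma~\ref{lem:bias}, and guesses the majority of the signals. Her changes can only increase the signs, so each has conditional mean at least $\beta$. By the Azuma--Hoeffding inequality, he fails with probability at most $e^{-r\beta^2/2}\le\epsilon$. The number of turns is $O(M^{8/d}\ln(2M))=O(M^{9/d})$.
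\end{proof}

\section*{Conclusion}

With randomized updates, $O(\log\log t)$ bits suffice with high probability for the minimizer to play $\epsilon$-optimally in any half-blind game. This order is necessary already in leaktight games, and it is no longer sufficient when the maximizer receives signals. In terms of memory states, the worst-case exponent of $\log t$ lies between $\Omega(n)$ and $O(n^4)$, and we leave its exact order open.

\end{document}
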